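\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gl}{\underline{\Gamma}}
\newcommand{\Gu}{\overline{\Gamma}}

\title{\LARGE\bf A sharp data rate threshold for the local transient cost of high-order feedforward systems over networks with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedforward systems are known to be stabilizable with any positive data rate and any constant delay. We determine how far the rate can be lowered without ruining the transient. For a system of order $n$, we compare the cost $\int(|x|^2+u^2)\,dt$ that can be guaranteed by sending at most $Rt+2n$ bits by time $t$ with the optimal cost over a perfect link, on small sublevel sets of the latter. If the delay $\theta$ is fixed, $n\to\infty$ and $R/n\to r$, the ratio is subexponential in $n$ if and only if $r\ge 1/(\pi\ln 2)$. Strictly above this threshold its square root is $\exp(\sqrt{8n\theta/\pi}+O(\ln n))$, and it is bounded if $\theta=0$.
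\end{abstract}

\section{Introduction}

The rate at which a feedback loop must carry information in order to be stable is well understood. For linear systems it is determined by the unstable eigenvalues \cite{TM,survey}, and for local stabilization of nonlinear systems by those of the linearization \cite{NEMM}. For systems in feedforward form the linearization is a chain of integrators, and this rate is zero. De Persis proved that these systems can even be stabilized semi-globally with an arbitrarily small rate \cite{DP05}. Building on \cite{MMF}, he then showed in \cite{DP07} that the same holds under any constant delay $\theta$. His encoder sends $2n$ bits at most once every $T_m$ units of time, and $T_m$ is arbitrary. The transient is not optimized in \cite{DP07}, where the controller works on a time scale longer than $n^{4n}\theta$. One may therefore ask whether a better design could keep the small rate and perform comparably to a controller with direct access to the state.

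Trade-offs between rate and performance have been studied in several settings. For linear systems driven by noise, steady-state costs are treated in \cite{KH} and, with delays, in \cite{BDSO}. For noise-free systems, \cite{FZ} relates the number of quantization levels to the convergence time, and \cite{Savkin} treats the quadratic cost when the rate is constrained only on average. In \cite{Khina} the scalar fixed-rate problem with a log-concave initial density is solved by successive refinement of the initial state. Closest to our setting is \cite{MKH}, on the worst-case gain from an initial state in an annulus to a quadratic cost in discrete time. Its lower bound is for scalar systems. Its scheme requires a diagonalizable matrix with real eigenvalues, which excludes the chain of integrators, and its guarantee depends on the dimension and on the eigenbasis. We are not aware of earlier results that locate a threshold for high-order systems, or that bound the worst-case loss independently of the system.

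We show that the answer to the question above is negative, and we find the exact limit. Call \emph{loss} the square root of the ratio between the costs that can be guaranteed with and without the channel, near the origin and for a fixed delay. If the rate is at most $rn$ with
\[
r<r_c:=\frac{1}{\pi\ln2}\approx0.459,
\]
then the loss is at least exponential in $n$, for every feedforward system and every deterministic scheme with a predetermined schedule. If the rate is at least $rn$ with $r>r_c$, then quantization adds only a constant factor to the loss caused by the delay, and the latter is $\exp(\sqrt{8n\theta/\pi}+O(\ln n))$. The positive half follows from a result for general systems with a stabilizable linearization and a constant input matrix, in which the constant depends neither on the system nor on its dimension. The results are local for nonlinear systems. For linear systems, including the chain of integrators, they hold at every scale.

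Section \ref{s.pre} describes the system and the channel, and Section \ref{s.main} states the results. Section \ref{s.cov} reduces the lower bounds to a covering problem. The encoder and the decoder are designed and analyzed in Section \ref{s.an}, where the proofs are completed.

\medskip
\noindent{\bf Notation.} The Euclidean and maximum norms are $|x|$ and $|x|_\infty$, and $e_1,\dots,e_n$ is the standard basis. Symmetric matrices are ordered as quadratic forms. For $Q\ge0$ we write $|x|_Q^2=x^TQx$. A $Q$-ball is a ball for the norm $|\cdot|_Q$.

\section{Preliminaries}\label{s.pre}

As in \cite{DP07}, a feedforward system is a system
\begin{equation}\label{ff}
\dot x_i=x_{i+1}+h_i(x_{i+1},\dots,x_n)\quad(1\le i<n),\qquad \dot x_n=u,
\end{equation}
where each $h_i$ is $C^2$ and is bounded in absolute value, on the unit cube, by a constant times the squared norm of its argument. The case $h=0$ is the chain of integrators. Several arguments apply more generally to
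\begin{equation}\label{gen}
\dot x=Ax+Bu+h(x),\qquad x\in\R^n,
\end{equation}
where $(A,B)$ is stabilizable, $B\ne0$, $h$ is locally Lipschitz, and $h(x)=O(|x|^2)$ at the origin. For (\ref{ff}), $A$ has ones on the superdiagonal and zeros elsewhere, and $B=e_n$. The cost of a solution starting at $x(0)=x_0$ is
\[
J=\int_0^\infty(|x|^2+|u|^2)\,dt,
\]
with $J=\infty$ in case of finite escape. In (\ref{gen}), other positive definite weights reduce to these by linear changes of state and input.

\subsection{Control over a perfect link}

Let $P$ be the unique positive definite solution of
\begin{equation}\label{are}
A^TP+PA+I=PBB^TP,
\end{equation}
and put
\[
K=B^TP,\qquad g=\tr(B^TPB),\qquad R_*=\frac{g}{2\ln2}.
\]
The matrix $A-BK$ is Hurwitz \cite{AM}. Along (\ref{gen}) we have
\begin{equation}\label{sq}
\frac{d}{dt}|x|_P^2+|x|^2+|u|^2=|u+Kx|^2+2x^TPh(x).
\end{equation}
Hence the optimal cost over a perfect link is $|x_0|_P^2$ if $h=0$, and $|x_0|_P^2+O(|x_0|^3)$ in general.

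\subsection{Control over a delayed channel}

At predetermined times $0\le t_0<t_1<\cdots$, the encoder sends packets of predetermined lengths $N(t_k)$, which are received at the times $t_k+\theta$. A packet is an arbitrary function of the history of the state. The input $u(t)$ is an arbitrary function of $t$ and of the packets received up to time $t$, locally square integrable in $t$. We call the schedule, the encoder and the decoder together a \emph{scheme}, and we say that it has \emph{rate} $R>0$ if
\begin{equation}\label{rate}
\sum_{t_k\le t}N(t_k)\le Rt+2n\qquad\text{for all }t\ge0.
\end{equation}
The term $2n$ is there so that the scheme of \cite{DP07} has rate $2n/T_m$. Our own schemes do not use it. A constraint on finite intervals is indispensable when transients are studied, since a long-run average would let the first packet describe $x_0$ to any accuracy.

If the linearized system is left without input until time $t$ and is controlled optimally afterwards, its cost is $|x_0|^2_{W(t)}$, where
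\[
W(t)=\int_0^te^{sA^T}e^{sA}\,ds+e^{tA^T}Pe^{tA}.
\]
We use two measures of the growth of $W$:
\[
D(t)=\max_{|x|_P\le1}|x|_{W(t)},\qquad w(t)=\ln\det\big(W(t)P^{-1}\big).
\]
Note that $D(0)=1$ and $w(0)=0$.

\begin{lemma}\label{l.W}
For system (\ref{gen}) and all $t\ge0$,
\begin{equation}\label{Wdot}
\dot W=I+A^TW+WA=e^{tA^T}K^TKe^{tA}\ge0,
\end{equation}
and $\dot w(t)=\tr W(t)^{-1}+2\tr A\le\dot w(0)=g$.
\end{lemma}

\begin{proof}
Both $\dot W$ and $I+A^TW+WA$ equal $e^{tA^T}(I+A^TP+PA)e^{tA}$, so (\ref{are}) gives (\ref{Wdot}). Thus $\dot w=\tr(W^{-1}\dot W)=\tr W^{-1}+2\tr A$, which is nonincreasing because $W$ is nondecreasing. Finally, $\dot w(0)=\tr(P^{-1}K^TK)=g$.
\end{proof}

\section{Main result}\label{s.main}

We measure the effect of the channel as follows.

\begin{definition}
For $\varepsilon>0$ let
\[
\Gamma_\varepsilon(R,\theta)=\inf\ \sup_{|x_0|_P\le\varepsilon}\frac{\sqrt J}{\varepsilon},
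\]
where the infimum is over all schemes of rate $R$ with delay $\theta$. These may depend on the system and on $\varepsilon$. The lower and upper \emph{losses} $\Gl$ and $\Gu$ are the lower and upper limits of $\Gamma_\varepsilon$ as $\varepsilon\to0$.
\end{definition}

\begin{remark}
If $h=0$, then $\Gamma_\varepsilon$ does not depend on $\varepsilon$. Moreover, any set on which the optimal cost is at most $\varepsilon^2$ lies in the ellipsoid $|x_0|_P\le\varepsilon$. So $\Gamma_\varepsilon^2$ is then the worst ratio, over all bounded sets of initial conditions, between the costs that can be guaranteed with and without the channel.
\end{remark}

\begin{theorem}\label{t.main}
Fix $\theta\ge0$. For each $n$ take any feedforward system (\ref{ff}) of order $n$ and a rate $R=R(n)>0$, and suppose that $R/n\to r\in[0,\infty]$. Let $\Gamma$ stand for either $\Gl$ or $\Gu$, and let $r_c=1/(\pi\ln2)$. Then, as $n\to\infty$:
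\begin{itemize}
\item[(i)] if $r=0$, then $\ln\Gamma=(1+o(1))\,n\ln(n/R)$;
\item[(ii)] if $0<r\le r_c$, then
\[
\frac1{\pi^2}\Big(1-\frac r{r_c}\Big)^2-o(1)\le\frac{\ln\Gamma}{n}\le\ln\frac{r_c}{r}+o(1);
\]
\item[(iii)] if $r>r_c$, then $\ln\Gamma=\sqrt{8n\theta/\pi}+O(\ln n)$ when $\theta>0$, and $\Gamma=O(1)$ when $\theta=0$.
\end{itemize}
Moreover, for every $n$ one has $R_*=\frac{1}{2\ln2}\cot\frac{\pi}{2n+2}$, and
\begin{equation}\label{explicit}
\Gl\ge\frac14\exp\frac{(\ln2)^2(R_*-R)^2}{n}\qquad\text{whenever }R\le R_*.
\end{equation}
\end{theorem}

\begin{remark}
The loss is thus subexponential in $n$ exactly when $r\ge r_c$. With packets of $2n$ bits sent every $T_m$ units of time, \cite{DP07} obtains stability for every $T_m$. For any fixed $T_m>2\pi\ln2\approx4.36$, no redesign of the encoder, the decoder or the controller avoids an exponential loss. If the rate is a fixed number, the best possible loss is $n^{(1+o(1))n}$.
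\end{remark}

The upper bounds rest on a result that does not require the feedforward structure.

\begin{theorem}\label{t.gen}
For each $\eta>0$ there is a constant $C_\eta$, depending on $\eta$ only, such that for every system (\ref{gen}), every $\theta\ge0$ and every $R\ge(1+\eta)R_*$,
\[
D(\theta)\le\Gl\le\Gu\le C_\eta D(\theta).
\]
The upper bound is achieved by schemes that send one bit at each time $k/R$, $k\ge1$, and under which, for small $\varepsilon$, the state converges exponentially to zero.
\end{theorem}

\begin{remark}
Since $g=\tr A-\tr(A-BK)$, the rate $R_*$ is proportional to the total amount by which the optimal regulator shifts the poles to the left. The quantity $g/2$ is dual to the rate at which observations supply information to the Kalman--Bucy filter \cite{MN}. By Theorem \ref{t.main}, the factor $1+\eta$ in Theorem \ref{t.gen} cannot be replaced by any number smaller than $1$.
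\end{remark}

The value of $r_c$ refers to the unit of time in which (\ref{ff}) and $J$ are written. It is not tied to the quadratic nature of the cost, as the next statement shows. Call $\sup_t|(x(t),u(t))|_\infty$ the \emph{peak} of a solution, and let $\nu(x_0)$ be its infimum over all inputs.

\begin{corollary}\label{c.peak}
For the chain of integrators, let $\Gamma^\infty$ be the infimum, over schemes of rate $R$ with delay $\theta$, of the worst peak over $\{\nu(x_0)\le1\}$. Then (i)--(iii) hold for $\Gamma^\infty$, with the bound $O(1)$ for $\theta=0$ in (iii) replaced by $n^{O(1)}$.
\end{corollary}

\section{Reduction to a covering problem}\label{s.cov}

As usual in data rate theorems \cite{TM,survey}, we count the inputs available to the decoder and compare volumes. Here this is done at a finite time and in the metric $W(t)$.

\begin{lemma}\label{l.cover}
Consider (\ref{gen}), and let $\gamma>\Gl$ and $t\ge0$. The ellipsoid $|x|_P\le1$ is covered by at most $2^{Rt+2n}$ $W(t)$-balls of radius $\gamma$, and by a single one if $t\le\theta$. Consequently $\Gl\ge D(\theta)$ and, for every subspace $V$ of dimension $m\ge1$,
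\begin{equation}\label{vol}
\Gl^{\,m}\ge2^{-Rt-2n}\left(\frac{\det W(t)|_V}{\det P|_V}\right)^{1/2},
\end{equation}
where $|_V$ denotes the restriction of a quadratic form.
\end{lemma}

\begin{proof}
Choose $\gamma'\in(\Gl,\gamma)$. For arbitrarily small $\varepsilon$ there is a scheme with $J\le(\gamma'\varepsilon)^2$ whenever $|x_0|_P\le\varepsilon$. The constants below do not depend on $\varepsilon$, $x_0$ or the scheme.

As long as $|x|\le1$, we have $\frac d{dt}|x|^2\le c(|x|^2+|u|^2)$. Hence $\sup_s|x(s)|=O(\varepsilon)$. Integrating (\ref{sq}) from $t$ up to a sequence of times along which $x\to0$ gives
\[
\int_0^t|x|^2ds+|x(t)|_P^2\le J+O(\varepsilon^3).
\]
Let $z$ solve $\dot z=Az+Bu$, $z(0)=x_0$, with the same input. Then $x-z=O(\varepsilon^2)$ on $[0,t]$. So, for $\varepsilon$ small,
\begin{equation}\label{Phi}
\Phi_u(x_0):=\int_0^t|z|^2ds+|z(t)|_P^2\le\gamma^2\varepsilon^2.
\end{equation}
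For a fixed input on $[0,t]$, $\Phi_u$ is a nonnegative quadratic polynomial on $\R^n$ with quadratic part $W(t)$. Thus $\Phi_u(x_0)\ge|x_0-c_u|^2_{W(t)}$, where $c_u$ is its minimizer. By (\ref{rate}), at most $2^{Rt+2n}$ inputs occur on $[0,t)$, and only one if $t\le\theta$. Dividing by $\varepsilon$ gives the covering.

If one ball contains both $x$ and $-x$, then $|x|_{W(t)}\le\gamma$. Taking $t=\theta$ gives $D(\theta)\le\gamma$. The section of a ball by $V$ lies in a ball of $V$ with the same radius, and comparing volumes in $V$ gives (\ref{vol}) with $\gamma$ in place of $\Gl$. Now let $\gamma\downarrow\Gl$.
\end{proof}

In the rest of this section, $(A,B)$ is the linearization of (\ref{ff}). Then $W(t)$ is polynomial in $t$, so $w(t)/t\to0$, in agreement with the zero infimal rate. The key point is that the slope of $w$ starts at about $2n/\pi$ and needs a time of order $n$ to decrease appreciably.

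\begin{lemma}\label{l.key}
For (\ref{ff}), $g=\cot\frac{\pi}{2n+2}$ and $P^{-1}\le2I$. Furthermore,
\[
w(t)\ge gt-\frac{t^2}{2}\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Let $H=(A+A^T)/2$ and $S=(A-A^T)/2$. Since $AA^T=I-e_ne_n^T$ and $A^TA=I-e_1e_1^T$,
\[
I+S^2=H^2+\tfrac12(e_1e_1^T+e_ne_n^T).
\]
Let $G\ge0$ be the square root of this matrix. Monotonicity of the matrix square root gives $G\ge(H^2)^{1/2}$. Therefore
\begin{equation}\label{GH}
-G\le H\le G,\qquad \tr G^2-\tr H^2=1.
\end{equation}

We claim that $P^{-1}$ equals $\Sigma_0:=G-H\ge0$. As $G$ commutes with $S$, the matrix $\Sigma_0+A=G+S$ satisfies $(G+S)(G+S)^T=G^2-S^2=I$. Expanding,
\[
A\Sigma_0+\Sigma_0A^T+\Sigma_0^2=I-AA^T=BB^T.
\]
If $\Sigma_0v=0$, this identity gives first $B^Tv=0$ and then $\Sigma_0A^Tv=0$. By iteration $v$ is orthogonal to every $A^jB$, so $v=0$. Thus $\Sigma_0>0$ and $\Sigma_0^{-1}$ solves (\ref{are}), which proves the claim.

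Since $G$ and $H$ have norm at most $1$, we get $P^{-1}\le2I$. The tridiagonal matrix $S$ has eigenvalues $\mathrm i\cos\frac{j\pi}{n+1}$, $1\le j\le n$. By Lemma \ref{l.W},
\[
g=\tr P^{-1}=\tr G=\sum_{j=1}^n\sin\frac{j\pi}{n+1}=\cot\frac\pi{2n+2}.
\]

Now put $\Sigma=W(t)^{-1}$ and $Y=\Sigma+H$. We have $\dot w=\tr\Sigma$, so by (\ref{Wdot})
\[
\ddot w=-\tr(\Sigma\dot W\Sigma)=-\tr(\Sigma^2+2\Sigma H)=\tr H^2-\tr Y^2.
\]
From $0\le\Sigma\le P^{-1}$ and (\ref{GH}) we obtain $-G\le Y\le G$. Hence
\[
\tr G^2-\tr Y^2=\tr\big[(G-Y)(G+Y)\big]\ge0,
\]
and (\ref{GH}) gives $\ddot w\ge-1$. Integrate twice, using $w(0)=0$ and $\dot w(0)=g$.
\end{proof}

The function $1/y-\cot y$ increases from $0$ to $2/\pi$ on $(0,\pi/2]$. In particular,
\begin{equation}\label{gn}
2n/\pi\le g\le2(n+1)/\pi,\qquad R_*/n\to r_c.
\end{equation}
We next evaluate the loss due to the delay alone.

\begin{lemma}\label{l.delay}
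For (\ref{ff}) and fixed $\theta>0$, $\ln D(\theta)=\sqrt{8n\theta/\pi}+O(\ln n)$.
\end{lemma}

\begin{proof}
Write $K=(k_n,\dots,k_1)$, so that $A-BK$ has characteristic polynomial $q(s)=s^n+k_1s^{n-1}+\dots+k_n$. The return difference identity \cite{AM} reads here $q(s)q(-s)=\sum_{j=0}^n(-s^2)^j$. Put $\alpha=\pi/(2n+2)$. As $q$ is Hurwitz,
\[
q(s)=\prod_{j=1}^n\big(s+e^{\mathrm i(2j-n-1)\alpha}\big).
\]
The Gaussian binomial theorem then gives
\[
k_m=\prod_{l=1}^m\frac{\sin((n+1-l)\alpha)}{\sin(l\alpha)}=\prod_{l=1}^m\cot(l\alpha).
\]
From $\tan(l\alpha)\ge l\tan\alpha$, $\cot y\ge1/y-2/\pi$ and $1/\alpha\ge g$ we deduce
\begin{equation}\label{km}
\Big(1-\frac m{n+1}\Big)^m\frac{g^m}{m!}\le k_m\le\frac{g^m}{m!}.
\end{equation}
Let
\[
\varphi(t)=Ke^{tA}B=\sum_{m=1}^n\frac{k_mt^{m-1}}{(m-1)!}\ge0,\qquad
F=\int_0^\theta\varphi\,dt=\sum_{m=1}^n\frac{k_m\theta^m}{m!}.
\]
By (\ref{Wdot}), $D(\theta)^2-1$ is the maximum of $\int_0^\theta(Ke^{tA}x)^2dt$ over $|x|_P=1$. We claim that
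\begin{equation}\label{DF}
F^2/(g\theta)\le D(\theta)^2-1\le(1+F)^2.
\end{equation}
For the first inequality take $x=B/\sqrt g$ and use the Cauchy--Schwarz inequality. For the second, $v(t)=Ke^{t(A-BK)}x$ is the optimal input up to sign, so its $L^2$ norm is at most $1$. Variation of constants gives $Ke^{tA}x=v(t)+(\varphi*v)(t)$, and Young's inequality applies.

By (\ref{km}), $1+F\le\sum_{m\ge0}(g\theta)^m/(m!)^2\le e^{2\sqrt{g\theta}}$. Conversely, take $m=\lfloor\sqrt{g\theta}\rfloor$, which lies in $[1,n/2]$ for large $n$. Using (\ref{km}) and $m!\le e\sqrt m\,(m/e)^m$, we get
\[
F\ge e^{-2m^2/n}\,\frac{m^{2m}}{(m!)^2}\ge\frac{e^{2m-2m^2/n}}{e^2m}.
\]
Since $m^2/n$ is bounded, $\ln F=2\sqrt{g\theta}+O(\ln n)$. The result follows from (\ref{DF}) and (\ref{gn}).
\end{proof}

The closed forms for $P$ and $K$ are tools here, and we do not claim them as new. Indeed $|x|_P$ is the least $H^n(0,\infty)$ norm of a function with prescribed derivatives at $0$, a classical object (see e.g.\ \cite{Kal}). For very small rates we also need an estimate at large times.

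\begin{lemma}\label{l.large}
There is an absolute constant $C$ such that, for (\ref{ff}), if $t\ge n$, $1\le m\le n$ and $x\in\operatorname{span}(e_{n-m+1},\dots,e_n)$, then
\[
|x|_{W(t)}\ge C^{-n}(t/n)^{n-m}|x|_P.
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Analysis of the coding scheme}\label{s.an}

As in \cite{Khina}, the encoder describes the initial state with increasing accuracy. Lemma \ref{l.W} suggests that $R_*$ bits per unit of time keep the error bounded in the metric $W(t)$. Two difficulties remain. A fixed overhead per coordinate would make the constant depend on $n$. Also, a bounded error in each stage is not enough, since the costs of all stages must have a bounded sum.

The next lemma deals with both. We use the following theorem of Rogers \cite{Rogers}: there is an absolute constant $C$ such that a Euclidean ball of radius $\rho\ge1$ in $\R^d$ is covered by at most $Cd^{5/2}\rho^d$ unit balls. (Rogers treats $d\ge9$. For $d\le8$ the elementary bound $(3\rho)^d$ suffices.) The idea of grouping axes of similar length comes from \cite{DPP}.

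\begin{lemma}\label{l.quant}
For each $a\in(0,1]$ there is a constant $c_a$ with the following property. Let $0<Q\le Q'$ be matrices of any order, $\Lambda\ge\ln\det(Q'Q^{-1})$ and $\zeta\in(0,1]$. Then there is a finite set $\mathcal C$ with
\[
\ln|\mathcal C|\le\frac{1+a}{2}\Lambda+c_a\ln^2\frac{2+\Lambda}{\zeta}
\]
such that, whenever $|x|_Q\le1$, some $v\in\mathcal C$ satisfies $|x-v|^2_{Q'}\le|x|_Q^2+\zeta$.
\end{lemma}

\begin{proof}
After a linear change of coordinates, $Q=I$ and $Q'=\operatorname{diag}(e^{\lambda_i})$, with $\lambda_i\ge0$ and $\sum\lambda_i\le\Lambda$. Let $\beta_l=(1+a)^l\zeta/4$. On the coordinates with $\lambda_i\le\beta_0$ set $v_i=0$. Together they contribute at most $e^{\beta_0}-1\le\zeta/2$ to $|x-v|^2_{Q'}-|x|^2$.

Split the other coordinates into the groups $\{i:\beta_{l-1}<\lambda_i\le\beta_l\}$, $l\ge1$. Let $d_l$ be their sizes and $p$ the number of nonempty groups. If $p=0$ we are done. Otherwise
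\[
p\le1+\frac{\ln(4\Lambda/\zeta)}{\ln(1+a)},\qquad d_l\le\frac{4\Lambda}{\zeta},\qquad\sum_ld_l\beta_l\le(1+a)\Lambda.
\]
Let $x^l$ be the part of $x$ in a nonempty group. Let $\rho^2$ be the least positive multiple of $\zeta/(2p)$ with $\rho^2\ge|x^l|^2$. It takes at most $1+2p/\zeta$ values. For each value, cover the ball of radius $\rho$ in $\R^{d_l}$ by at most $Cd_l^{5/2}e^{d_l\beta_l/2}$ balls of radius $\rho e^{-\beta_l/2}$. Let $v^l$ be the center of one that contains $x^l$.

The group then contributes at most $\rho^2\le|x^l|^2+\zeta/(2p)$ to $|x-v|^2_{Q'}$, which proves the required inequality. The logarithm of the number of possible vectors $v$ is at most
\[
\frac{1+a}2\Lambda+p\ln\Big[C\Big(1+\frac{2p}\zeta\Big)\Big(\frac{4\Lambda}\zeta\Big)^{5/2}\Big].
\]
Both factors in the last term are $O(\ln((2+\Lambda)/\zeta))$, with constants depending only on $a$.
\end{proof}

Consider first $h=0$ and $\theta=0$. We call a scheme a \emph{$\kappa$-scheme of rate $R$} if it sends one bit, computed from $x_0$, at each time $k/R$, $k\ge1$, and if on $|x_0|_P\le1$ it achieves $J\le\kappa^2$ and $x(t)\to0$ uniformly. Necessarily $\kappa\ge1$. By linearity, such a scheme can be rescaled to an ellipsoid of any radius.

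\begin{proposition}\label{p.lin}
For each $\eta>0$ there is $\kappa_\eta$, depending on $\eta$ only, such that every linear system (\ref{gen}) admits a $\kappa_\eta$-scheme of any rate $R\ge(1+\eta)R_*$.
\end{proposition}

\begin{proof}
We may assume $\eta\le1$. Define $a$ by $(1+a)^5=1+\eta$, and let $\sigma\ge1$ be a constant to be chosen in terms of $a$. Put $s_{-1}=0$, $Q_{-1}=P$, $\delta=ag/n$ and, for $j\ge0$,
\[
\tau_j=(1+a)^j\sigma,\quad s_j=s_{j-1}+\frac{\tau_j}g,\quad Q_j=e^{\delta s_j}W(s_j),\quad\Delta_j=Q_j-Q_{j-1}.
\]
By Lemma \ref{l.W},
\begin{equation}\label{Qj}
\Delta_j\ge W(s_j)-W(s_{j-1})\ge0,\qquad\ln\det(Q_jQ_{j-1}^{-1})\le(1+a)\tau_j.
\end{equation}
Let $Q_j'=Q_j+a\Delta_j$. Applying $1+(1+a)y\le(1+y)^{1+a}$ to the eigenvalues of $\Delta_jQ_{j-1}^{-1}$ gives $\ln\det(Q_j'Q_{j-1}^{-1})\le(1+a)^2\tau_j$.

\smallskip\noindent\emph{Encoder.} Let $d_0=x_0$ and $E=e^{(1+a)\sigma}$. The eigenvalues of $Q_0P^{-1}$ are at least $1$ and their product is at most $E$, so $|d_0|^2_{Q_0}\le E$. For $j\ge1$ let $\mathcal C_j$ be given by Lemma \ref{l.quant} with
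\[
Q=\frac{Q_{j-1}}{2E},\qquad Q'=\frac{Q'_j}{2E},\qquad\Lambda=(1+a)^2\tau_j,\qquad\zeta=2^{-j-1}.
\]
If $|d_{j-1}|^2_{Q_{j-1}}\le2E$, the encoder can choose $v_j\in\mathcal C_j$ so that $d_j=d_{j-1}-v_j$ satisfies
\[
|d_j|^2_{Q_j}+a|d_j|^2_{\Delta_j}\le|d_{j-1}|^2_{Q_{j-1}}+2^{-j}E.
\]
By induction this choice is always possible, and by summation
\begin{equation}\label{diss}
|d_j|^2_{Q_j}\le2E\quad(j\ge0),\qquad\sum_{j\ge1}|d_j|^2_{\Delta_j}\le\frac{2E}a.
\end{equation}

\smallskip\noindent\emph{Transmission.} The index of $v_j$ is sent during $(s_{j-2},s_{j-1}]$. The number $N_j$ of transmission times in this interval is at least $R\tau_{j-1}/g-1$, so
\[
N_j\ln2\ge\tfrac12(1+a)^4\tau_j-\ln2.
\]
The leading term in the bound on $\ln|\mathcal C_j|$ is $\frac12(1+a)^3\tau_j$. Hence $2^{N_j}\ge|\mathcal C_j|$ as soon as
\[
\tfrac12a\tau_j\ge\ln2+c_a\ln^2\big(2^{j+1}(2+4\tau_j)\big).
\]
Since $j\le\ln\tau_j/\ln(1+a)$ and $\tau_j\ge\sigma$, this holds for all $j\ge1$ if $\sigma$ is large enough in terms of $a$ alone.

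\smallskip\noindent\emph{Decoder.} The decoder is the impulsive system with $\psi(0)=0$ and
\[
\dot\psi=A\psi+Bu,\qquad u=-K\psi,\qquad\psi(s_{j-1}^+)=\psi(s_{j-1})+e^{s_{j-1}A}v_j\quad(j\ge1).
\]
On $(s_{j-1},s_j]$ we have $x(t)-\psi(t)=e^{tA}d_j$. By (\ref{diss}),
\begin{equation}\label{err}
|x(t)-\psi(t)|_P^2\le|d_j|^2_{W(t)}\le|d_j|^2_{W(s_j)}\le2Ee^{-\delta t}.
\end{equation}
As $\dot x=(A-BK)x+BK(x-\psi)$, the state tends to zero uniformly in $x_0$. Finally, (\ref{sq}), (\ref{Wdot}), (\ref{Qj}) and (\ref{diss}) give
\begin{align*}
J&=|x_0|_P^2+\int_0^\infty|K(x-\psi)|^2dt
=|x_0|_P^2+\sum_{j\ge0}|d_j|^2_{W(s_j)-W(s_{j-1})}\\
&\le|x_0|^2_{Q_0}+\sum_{j\ge1}|d_j|^2_{\Delta_j}\le\Big(1+\frac2a\Big)E=:\kappa_\eta^2.\qedhere
\end{align*}
\end{proof}

We now restore the delay and the nonlinearity.

\begin{proposition}\label{p.non}
If the linearization of (\ref{gen}) admits a $\kappa$-scheme of rate $R$, then $\Gu(R,\theta)\le2\kappa D(\theta)$ for every $\theta\ge0$. This is achieved with the same schedule and, for small $\varepsilon$, with exponential convergence of the state.
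\end{proposition}

\begin{proof}
Write $D=D(\theta)$, and consider first the linearization with $|x_0|_P\le1$. Apply $u=0$ on $[0,\theta]$. This costs at most $D^2$ and leads to the state $e^{\theta A}x_0$, whose $P$-norm is at most $D$. The encoder computes this state at time $0$ and sends, at the times $k/R$, the bits assigned to it by the $\kappa$-scheme of radius $D$. They arrive at the times $\theta+k/R$, as required to run that scheme from time $\theta$ on. The total cost is at most $2\kappa^2D^2$. By uniform convergence there is a positive multiple $T$ of $1/R$ with $|x(T)|_P\le1/4$ for all $|x_0|_P\le1$.

For the nonlinear system, restart this delayed scheme at each time $iT$, $i\ge0$, with radius $\varepsilon_i=2^{-i}\varepsilon$ and with $x(iT)$ as initial state. Bits that arrive after the end of their period are discarded.

Suppose that $|x(iT)|_P\le\varepsilon_i$. Let $z$ solve the linearized equation on $[iT,(i+1)T]$ with the same initial state and input. Then $z=O(\varepsilon_i)$, and
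\[
x(t)-z(t)=\int_{iT}^te^{(t-s)A}h(x(s))\,ds
\]
is $O(\varepsilon_i^2)$ as long as $|x-z|\le\varepsilon_i$. For small $\varepsilon$ this estimate therefore holds throughout the period, with constants independent of $i$. Hence
\[
|x((i+1)T)|_P\le\varepsilon_i/4+O(\varepsilon_i^2)\le\varepsilon_{i+1},
\]
and the period costs at most $(2\kappa^2D^2+O(\varepsilon))\varepsilon_i^2$. By induction the state converges exponentially, and $J\le(\frac83\kappa^2D^2+O(\varepsilon))\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.gen}]
The lower bound is in Lemma \ref{l.cover}. The upper bound follows from Propositions \ref{p.lin} and \ref{p.non}, with $C_\eta=2\kappa_\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
The value of $R_*$ is given by Lemma \ref{l.key}. Item (iii) follows from (\ref{gn}), Theorem \ref{t.gen}, Lemma \ref{l.delay} and $D(0)=1$.

\smallskip\noindent\emph{Lower bounds.} Let $R\le R_*$. Use (\ref{vol}) with $V=\R^n$ and $t=g-2R\ln2\ge0$. By Lemma \ref{l.key},
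\[
n\ln(4\Gl)\ge\frac{w(t)}2-Rt\ln2\ge\frac{t^2}2-\frac{t^2}4=(\ln2)^2(R_*-R)^2.
\]
This is (\ref{explicit}). It gives the lower bound in (ii) for $r<r_c$. For $r=r_c$ it suffices that $\Gl\ge1$.

In case (i) put $L=\ln(n/R)$, so that $L\to\infty$. Take $m=\lceil n/L\rceil$ and $t=nm/R$. For large $n$ we have $m\le n$, $t/n\ge e^L/L\ge1$ and $(Rt+2n)/m\le3n$. Then (\ref{vol}) and Lemma \ref{l.large} give
\[
\ln\Gl\ge(n-m)(L-\ln L)-n\ln(8C)=(1-o(1))\,nL.
\]

\smallskip\noindent\emph{Upper bounds.} Let $\eta>0$ and suppose that $\mu:=(1+\eta)R_*/R\ge1$. A solution of the chain of integrators is determined by $y=x_1$, and its cost is $J(y)=\sum_{i=0}^n\int_0^\infty|y^{(i)}|^2dt$. The slowed solution $\tilde y(t)=y(t/\mu)$ satisfies
\[
\mu^{1-2n}J(y)\le J(\tilde y)\le\mu J(y).
\]
Apply the first inequality to an optimal $\tilde y$. It shows that initial states of $\tilde y$ with $P$-norm at most $1$ correspond to initial states of $y$ with $P$-norm at most $\mu^{n-1/2}$. Take the $\kappa_\eta$-scheme of rate $\mu R$ for that radius, and run it $\mu$ times more slowly. By the second inequality, the result is a $\mu^n\kappa_\eta$-scheme of rate $R$. Proposition \ref{p.non} yields
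\[
\Gu\le2\kappa_\eta D(\theta)\Big(\frac{(1+\eta)R_*}{R}\Big)^n.
\]
Since $\ln D(\theta)=O(\sqrt n)$, $R_*/n\to r_c$ and $\eta$ is arbitrary, the upper bounds in (i) and (ii) follow.
\end{proof}

\begin{remark}
The exponential loss is not caused by a few exceptional initial states. Consider the chain of integrators and any scheme of rate $R\le R_*$. The same volume count shows that the states with $J\le\gamma^2$ fill at most a fraction $(4\gamma)^n\exp(-(\ln2)^2(R_*-R)^2)$ of the ellipsoid $|x_0|_P\le1$.
\end{remark}

\section{Conclusion}

Feedforward systems can be stabilized with any positive rate, but for large $n$ their local transient cost is exponentially worse than optimal unless the rate reaches about $n/(\pi\ln2)$. Once the rate exceeds this value by a fixed proportion, quantization costs only a constant factor, and a fixed delay costs a factor that is subexponential in $n$. The lower bound comes from a second-order estimate on the growth of a determinant. The upper bound comes from a quantizer that satisfies a dissipation inequality in every dimension.

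We have not determined the exact exponent for $0<r<r_c$, nor the best constant $C_\eta$. The codebooks are obtained from a covering theorem, and we make no claim that they can be implemented efficiently. The loss of nonlinear systems on large sets of initial conditions also remains to be studied.

\begin{center}APPENDIX\end{center}

\begin{center}Proof of Lemma \ref{l.large}\end{center}

We first bound $|x|_P$ by exhibiting a solution of the chain. Let $f_j(s)=s^je^{-s}/j!$ and
\[
y=\sum_{j=0}^{n-1}c_jf_j,\qquad c_j=\sum_{i\le j}\binom ji x_{i+1}.
\]
Leibniz' rule applied to $e^sy$ shows that $y^{(i)}(0)=x_{i+1}$ for $i<n$. We have $\sum|c_j|\le2^n|x|$, $\|f_j\|_{L^2}\le1$ and $f_j'=f_{j-1}-f_j$, with $f_{-1}=0$. Hence $\|y^{(i)}\|_{L^2}\le2^{n+i}|x|$, and
\[
|x|_P\le J(y)^{1/2}\le2\cdot4^n|x|.
\]

On the other hand, the first component of $e^{tsA}x$ is the polynomial
\[
p(s)=\sum_{i=n-m}^{n-1}x_{i+1}\frac{t^i}{i!}\,s^i,
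\]
and $|x|_{W(t)}\ge\|p\|_{L^2(0,1)}$ because $t\ge1$. In this sum $t^i/i!\ge(t/n)^{n-m}$. The orthonormal Legendre polynomial of degree $j$ on $(0,1)$ has coefficients $\pm\sqrt{2j+1}\binom ji\binom{j+i}i$, which are bounded by $\sqrt{2j+1}\,8^j$. Expanding $p$ in this basis shows that its coefficient vector has norm at most $C_1^n\|p\|_{L^2(0,1)}$, with $C_1$ absolute. So
\[
|x|_{W(t)}\ge C_1^{-n}(t/n)^{n-m}|x|,
\]
and the lemma follows. \qed

\begin{center}Proof of Corollary \ref{c.peak}\end{center}

By Lemma \ref{l.key} and (\ref{gn}),
\begin{equation}\label{pk}
|x|^2\le2|x|_P^2,\qquad|Kx|^2\le g|x|_P^2\le2n|x|_P^2.
\end{equation}
As $|x|_P$ decreases under $u=-Kx$, this gives $\nu(x)\le\sqrt{2n}\,|x|_P$.

Conversely, let $y$ be a solution from $x$ with peak $p$. Let $\chi$ be the convolution of the indicator of $(-\infty,n^2]$ with $n$ copies of the uniform density on $[-n,n]$. Then $\chi\in C^{n-1}$, $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[2n^2,\infty)$, and $|\chi^{(j)}|\le n^{-j}$ almost everywhere for $j\le n$. So $\chi y$ is a solution from $x$ whose derivatives up to order $n$ are bounded by $(1+1/n)^np\le ep$. It follows that
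\[
|x|_P^2\le2n^2(n+1)e^2\nu(x)^2\le30n^3\nu(x)^2.
\]

Suppose a scheme has peak at most $p$ on $\{\nu\le1\}$. Then, on the ellipsoid $|x_0|_P\le(2n)^{-1/2}$, the function in (\ref{Phi}) satisfies $\Phi_u(x_0)\le(nt+30n^3)p^2$. The conclusions of Lemma \ref{l.cover} at time $t$ therefore hold with $\Gl$ replaced by $\sqrt{2n(nt+30n^3)}\,\Gamma^\infty$. The times used in the proof of Theorem \ref{t.main} are $t=\theta$ in (iii), $t\le g$ in (ii), and $t\le ne^L$ in (i). The extra factor changes the logarithm by $O(\ln n)$ in the first two cases and by $O(\ln n+L)$ in the last. The lower bounds follow.

For the upper bounds, use the delayed linear scheme from the first paragraph of the proof of Proposition \ref{p.non}, built on the same $\kappa$-schemes as in Theorem \ref{t.main} and rescaled to radius $\sqrt{30n^3}$. Along any solution $|x(t)|_P^2\le J$, since $|x(t)|_P^2$ is the least possible remaining cost. Together with (\ref{pk}), this bounds the state. The input of the scheme in Proposition \ref{p.lin} is $-K\psi$. By (\ref{err}) and (\ref{pk}) it is at most $2\sqrt{2n}\,\kappa_\eta$ times the radius, and slowing down only reduces it. Hence the peak is at most $Cn^2\kappa D(\theta)$, with $C$ absolute, which gives the upper bounds. \qed

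\end{document}
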